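# A Bayes-Gap View of Kernel Learning: When the Evidence Overfits, by How Much, and How to Repair It

Claude

*Autonomous unpublished manuscript*

## Abstract

Gaussian process kernels are usually chosen by maximizing the marginal likelihood, or evidence. With many hyperparameters this can overfit, and it has not been known how many are safe. We answer this question for the Bayes gap, the excess test loss over the posterior of the true model. Suppose the data come from one of $M$ Gaussian process models with bounded signal-to-noise ratio. The kernels and the input distribution are otherwise arbitrary. We prove three results: (1) evidence maximization has expected gap $O(\log M\,\log(nM)/n)$; (2) this is sharp, so its worst-case gap is of order $(\log M)^2/n$ for $n\le M\le e^n$; and (3) a tempered evidence average attains the minimax rate $(\log M)/n$ up to a factor $\log(en/\log M)$. Evidence maximization is therefore uniformly consistent exactly when $\log M=o(\sqrt n)$, although consistent prediction is possible exactly when $\log M=o(n)$.

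## 1 Introduction

Gaussian process (GP) regression turns a kernel into a predictor, and the kernel is normally selected by its evidence (MacKay, 1992). The same recipe now trains deep kernels with very many parameters (Wilson et al., 2016). It needs no validation data, because the evidence carries its own complexity penalty.

How far this penalty can be trusted is a long-standing question. Rasmussen and Williams (2006, Ch. 5) warn that optimizing many hyperparameters may overfit. Cawley and Talbot (2010) and Ober et al. (2021) observe such overfitting. Lotfi et al. (2022) raise a structural objection: the log-evidence sums predictive losses over all sample sizes below $n$, whereas generalization concerns only the next prediction. These works pose the problem qualitatively. To our knowledge, no sharp rate was known, even when the true model is among the candidates.

Our starting point is an idea from the analysis of test-time training by Wakayama (2026). There, each stopping time is read as a Gaussian prior and scored by its evidence. The Bayes gap is then bounded by the divergence between marginal laws, using that both covariances dominate the noise. No hyperparameter has to be identified. That transfer inequality concerns commuting covariances at inputs already observed, and kernel learning is not considered. We develop it to answer three questions: (i) *when high evidence implies good prediction at new inputs*, (ii) *how much evidence maximization can overfit*, and (iii) *whether another rule does better*.

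Our claims are the following.

- **(C1)** The evidence bounds the Bayes gap of all candidates simultaneously. Its maximizer pays $O(\log M\,\log(nM)/n)$ among $M$ models, and $O(p^2\log^2 n/n)$ with $p$ Lipschitz hyperparameters (Thm. 4.1, Cor. 4.2).
- **(C2)** The square is necessary, also for the conditional evidence proposed by Lotfi et al. (Thm. 5.1). For non-Gaussian priors, no rule satisfies (C1), even with two candidates (Prop. 5.2).
- **(C3)** Tempered averaging removes the square and is minimax optimal up to one logarithm (Thm. 6.1, Prop. 6.2).

### 1.1 Related Work

**Guarantees for the evidence.** Germain et al. (2016) relate the evidence to a PAC-Bayes bound, which does not compare the selected posterior with the true one. Empirical Bayes contraction rates (Rousseau and Szabó, 2017) hold up to constant factors, whereas the Bayes gap compares risks with constant one. Wakayama (2026) and Yao et al. (2026) use Gaussian likelihoods to select a stopping time for one fixed kernel. In spatial statistics, Putter and Young (2001) show that covariance estimation is asymptotically negligible under a contiguity condition. Kaufman and Shaby (2013) and Korte-Stapff et al. (2024) treat Matérn-type families.

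**Kernel learning and aggregation.** Uniform convergence for learned kernels gives rates of order $n^{-1/2}$ (Srebro and Ben-David, 2006). At observed inputs, linear smoothers can be aggregated at price $(\log M)/n$ (Leung and Barron, 2006; Bellec, 2018). At new inputs, this price is classically obtained by holding out data (Tsybakov, 2003) or averaging over sample sizes (Yang and Barron, 1999). The comparator is then trained on fewer points, which can cost far more than $(\log M)/n$. Our comparator uses all $n$ points.

## 2 Setup: models, evidence, and risk

Inputs $X_1,X_2,\dots$ are i.i.d. from an unknown law $\mu$ on any measurable space. A *model* $\theta$ consists of a measurable kernel $k_\theta$ and a noise variance $\sigma_\theta^2$. It posits
$$f\sim\mathrm{GP}(0,k_\theta),\qquad Y_i=f(X_i)+\varepsilon_i,\qquad \varepsilon_i\overset{\text{i.i.d.}}{\sim}\mathcal N(0,\sigma_\theta^2).$$
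We observe $n$ pairs from a true model $\star$.

**Assumption 2.1 (Bounded signal-to-noise ratio).** For some $\kappa\ge2$, every model, including $\star$, satisfies $\sigma_\theta^2\ge1$ and $\sup_x k_\theta(x,x)+\sigma_\theta^2\le\kappa$.

This assumption and $n\ge8\kappa$ are in force throughout. Positive constants $c,C$ depend only on $\kappa$ and may change between occurrences.

**Evidence.** Given the inputs, let $\Sigma_\theta$ be the covariance of the label vector $Y$ and $p_\theta(Y)$ its density. Write $L_\theta=p_\theta(Y)/p_\star(Y)$. Evidence maximization returns any $\hat\theta\in\arg\max_{\theta\in\Theta}p_\theta(Y)$.

**Bayes gap.** Let $m_\theta(x)$ and $v_\theta(x)\in[1,\kappa]$ be the predictive mean and variance of a new label at $x$. For a prediction $(m,v)$, define
$$\mathcal G_1=\int(m-m_\star)^2\,d\mu,\qquad \mathcal G=\mathcal G_1+\int(v-v_\star)^2\,d\mu .$$
Given the data, $\mathcal G_1$ is exactly the excess squared test error over the true posterior mean. For $v\in[1,\kappa]$, $\mathcal G$ is within constant factors of the excess test log-loss of $\mathcal N(m,v)$. We write $\mathcal G(\theta)$ when $(m,v)=(m_\theta,v_\theta)$. Upper bounds are proved for $\mathcal G$ and lower bounds for $\mathcal G_1$, so they cover both losses.

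## 3 From evidence to the Bayes gap

Fix one candidate $\theta$. For a tuple $S$ of inputs, put
$$\bar\Sigma=\tfrac12(\Sigma_\star+\Sigma_\theta),\qquad E=\tfrac12\bar\Sigma^{-1/2}(\Sigma_\star-\Sigma_\theta)\bar\Sigma^{-1/2},\qquad D(S)=\|E\|_F^2 .$$
The eigenvalues of $E$ lie in $(-1,1)$. Informally, $D(S)$ counts the modes on which the two models disagree.

Our first lemma is a leave-one-out form of Wakayama's transfer inequality. It needs no commutativity, and its exponential form allows the model to be chosen from the data.

**Lemma 3.1 (Leave-one-out transfer).** *Fix any tuple of inputs. Let $m_{\theta,i},v_{\theta,i}$ be the mean and variance of $Y_i$ given the other labels under $\theta$, and set $\ell_i(\theta)=(m_{\theta,i}-m_{\star,i})^2+(v_{\theta,i}-v_{\star,i})^2$. Then*
$$\mathbb E\Big[\sqrt{L_\theta}\,\exp\Big\{c\sum_i\ell_i(\theta)\Big\}\Big]\le1 .$$

To reach new inputs, we must exclude models that look alike on $n$ points and separate immediately afterwards.

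**Lemma 3.2 (No sudden separation).** *Let $D_j=D(X_1,\dots,X_j)$, $h=\lfloor n/(8\kappa)\rfloor$ and $N=n+h$. Then*
$$\mathbb E\exp\{D_N/8-D_n/4\}\le1 .$$

The reason is that deleting a random input removes only an $O(1/n)$ fraction of $D$ on average. Agreement on the sample therefore extends to a proportionally larger sample.

**Proposition 3.3 (Transfer to new inputs).** *For each $t\ge1$ there is an event $\mathcal E_\theta$ of probability at least $1-4ne^{-t}$ such that*
$$\mathbb E\Big[\mathbf 1_{\mathcal E_\theta}\sqrt{L_\theta}\,\exp\{c\,n\,\mathcal G(\theta)/t\}\Big]\le1 .$$

## 4 When does the evidence generalize?

**Theorem 4.1 (Evidence bound on the Bayes gap).** *Let $|\Theta|\le M$, with $M\ge2$, and let $\delta\in(0,1)$. With probability at least $1-\delta$, all $\theta\in\Theta$ satisfy*
$$\mathcal G(\theta)\le\frac Cn\,\log\frac{8nM}{\delta}\,\Big\{\log\frac{2M}{\delta}+\frac12\log\frac{p_\star(Y)}{p_\theta(Y)}\Big\}.$$
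*If $\star\in\Theta$, then $\mathbb E\,\mathcal G(\hat\theta)\le C\log M\,\log(nM)/n$.*

The first bound does not require $\star\in\Theta$, and it applies to approximate maximizers.

**Corollary 4.2 (Continuous hyperparameters).** *Let $\star\in\Theta\subset[-1,1]^p$. Suppose that, for some $\Lambda\ge1$,*
$$\|k_\theta-k_{\theta'}\|_\infty+|\sigma_\theta^2-\sigma_{\theta'}^2|\le\Lambda\|\theta-\theta'\|_\infty .$$
*With probability at least $1-\delta$, every $\theta$ with $p_\theta(Y)\ge p_\star(Y)$ satisfies*
$$\mathcal G(\theta)\le C\{p\log(\Lambda n)+\log(1/\delta)\}^2/n .$$

> **Takeaway (C1): the evidence controls the next prediction.** For GP priors, this needs no identifiability, smoothness, eigenvalue decay or condition on the input law.

## 5 Necessity of the square and of Gaussian priors

One might expect the usual selection price $(\log M)/n$. The next theorem rules this out. The case $n_0=0$ is ordinary evidence maximization, and $n_0>0$ is the conditional evidence.

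**Theorem 5.1 (Quadratic overfitting).** *There is an absolute constant $M_0$ with the following property. For $M_0\le M\le e^n$, there exist $\mu$ and a family of at most $M$ models, containing $\star$ and with $\kappa=2$, such that for each $0\le n_0\le0.9n$, with probability at least $1-C/\log M$, every maximizer of*
$$p_\theta(Y_{n_0+1},\dots,Y_n\mid Y_1,\dots,Y_{n_0})$$
*has $\mathcal G_1\ge c(\log M)^2/n$.*

*The same holds, with $p$ in place of $\log M$, for a family as in Cor. 4.2 with $\Lambda=4$ and $\Theta$ compact and convex.*

Together, Thms. 4.1 and 5.1 show that the worst-case expected gap of evidence maximization is
$$\Theta\big((\log M)^2/n\big)\qquad\text{for }\max(n,M_0)\le M\le e^n .$$

**Link to observed behavior.** In the construction, the selected kernel fits noise in one region and thereby infers a latent amplitude of order $\sqrt{\log M}$. It couples this amplitude to a second region, of mass about $(\log M)/n$, that contains almost no training inputs. Nothing in the sample contradicts the resulting predictions. Selection thus exploits the labels and the inputs separately, and the two effects multiply. This resembles the excessive correlations between inputs that Ober et al. (2021) found in trained deep kernels.

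The objection of Lotfi et al. is valid outside the Gaussian class.

**Proposition 5.2 (Non-Gaussian priors).** *For infinitely many $n$, there exist $\mu$ and two priors on $\{\pm1\}$-valued functions, observed with $\mathcal N(0,1)$ noise, such that every predictor has $\mathbb E\,\mathcal G_1\ge c/\sqrt n$ under one of them.*

> **Takeaway (C2): the threshold is $\sqrt n$.** The worst-case gap of evidence maximization tends to zero if and only if $\log M=o(\sqrt n)$. Up to a logarithm, the same threshold applies to the number of hyperparameters.

## 6 Near-optimal prediction via tempered evidence

Fix $b\ge1$. At a query $x$, retain the models with $|m_\theta(x)|\le b$. Average their pairs $(m_\theta(x),v_\theta(x))$ with weights proportional to $p_\theta(Y)^{1/b^2}$. If none is retained, output $(0,1)$. The rule uses no held-out data and no knowledge of $\mu$.

**Theorem 6.1 (Linear price).** *Let $|\Theta|\le M$, with $M\ge2$. Let $\mathrm{KL}_\theta$ be the Kullback–Leibler divergence from the true law of $n+1$ input–label pairs to their law under $\theta$. The tempered rule satisfies*
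$$\mathbb E\,\mathcal G\le C\,\frac{b^2\log M+\min_{\theta\in\Theta}\mathrm{KL}_\theta}{n}+Ce^{-cb^2}.$$
*If $\star\in\Theta$ and $M\le e^n$, taking $b^2$ to be a sufficiently large constant times $\log(en/\log M)$ gives*
$$\mathbb E\,\mathcal G\le C\,\frac{\log M}{n}\,\log\frac{en}{\log M}.$$

If the true model is drawn from a known hyperprior on $\Theta$, the fully Bayesian posterior mean minimizes the average of $\mathcal G_1$. It therefore inherits the last bound on average.

**Proposition 6.2 (Minimax lower bound).** *For every $M\ge2$, there exist $\mu$ and at most $M$ models with $\kappa=2$ such that every predictor has $\mathbb E\,\mathcal G_1\ge\min(\lfloor\log_2M\rfloor,n)/(8n)$ under one of them.*

> **Takeaway (C3): the square is avoidable.** Used with tempering and truncation, the same evidence values give consistent prediction whenever $\log M=o(n)$. No rule does so uniformly beyond that range.

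## 7 Discussion

We have determined how much evidence maximization can overfit in well-specified GP regression. It has a distribution-free guarantee, but its price is quadratic in the complexity of the family, while a nearly linear price is attainable.

**What is borrowed.** Bounding the Bayes gap through the evidence and the noise floor is the idea of Wakayama (2026). We also use the square-root likelihood argument (Barron and Cover, 1991), self-bounding functions (Boucheron et al., 2013), and the stability of exponential weights (McSherry and Talwar, 2007). Prop. 5.2 adapts the random-coding argument for channel resolvability (Han and Verdú, 1993), and Prop. 6.2 is an Assouad-type argument. The new elements are the transfer to unseen inputs, the quadratic lower bound, and the analysis of the tempered rule.

**Scope and open points.** The truth must be a GP, and constants grow polynomially with $\kappa$. Thm. 5.1 is a worst-case statement for squared and logarithmic loss, and does not say that every large kernel family overfits this much. Two logarithmic gaps remain: the factor $\log(en/\log M)$ in Thm. 6.1, and the term $\log n$ in Thm. 4.1 when $\log M\ll\log n$. Neither affects the consistency thresholds.

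## Appendix A Roadmap and standard tools

Appendix B proves the results in the order stated. Matrix norms without a subscript are operator norms. We use three standard facts.

**Geometric mean.** Let $r$ be the centered Gaussian density with precision $\frac12(\Sigma_\star^{-1}+\Sigma_\theta^{-1})$. After whitening by $\bar\Sigma$, the two models have covariances $I\pm E$, and $r$ has covariance $I-E^2$. Comparing normalizing constants gives
$$\sqrt{p_\star p_\theta}=\det(I-E^2)^{1/4}\,r\le e^{-D/4}\,r.\tag{1}$$

**Gaussian squares.** If $\zeta\sim\mathcal N(0,\Gamma)$, $\lambda\ge0$ and $\lambda\|\Gamma\|\le1/4$, then
$$\mathbb E e^{\lambda\|\zeta\|^2}=\det(I-2\lambda\Gamma)^{-1/2}\le e^{2\lambda\operatorname{tr}\Gamma}.\tag{2}$$

**Random signs.** For fixed symmetric $N\times N$ matrices $A_i$, independent fair signs $\epsilon_i$ and real $\lambda$,
$$\mathbb E\operatorname{tr}\exp\Big(\lambda\sum_i\epsilon_iA_i-\frac{\lambda^2}{2}\sum_iA_i^2\Big)\le N.\tag{3}$$
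This follows by iterating Tropp (2012, Cor. 3.3 and Lem. 4.3).

## Appendix B Proofs

### B.1 Proofs for Sec. 3

**Proof of Lemma 3.1.** Write $\Omega_\theta=\Sigma_\theta^{-1}$ and $\bar\Omega=\frac12(\Omega_\star+\Omega_\theta)$. The noise floor gives $\bar\Omega\preceq I$. Simultaneous diagonalization by congruence shows that
$$\tilde E=\tfrac12\bar\Omega^{-1/2}(\Omega_\theta-\Omega_\star)\bar\Omega^{-1/2}$$
has the same eigenvalues as $E$. Hence $\|\Omega_\theta-\Omega_\star\|_F^2\le4D$.

Gaussian conditioning gives $v_{\theta,i}=1/(\Omega_\theta)_{ii}\in[1,\kappa]$ and $Y_i-m_{\theta,i}=v_{\theta,i}(\Omega_\theta Y)_i$. With $V_\theta=\operatorname{diag}(v_{\theta,i})$, it follows that $\|V_\theta-V_\star\|_F^2\le4\kappa^4D$.

Under $r$, write $Y=\bar\Omega^{-1/2}g$ with $g$ standard Gaussian. Then $(m_{\star,i}-m_{\theta,i})_i=Ag$, where
$$A=2V_\theta\bar\Omega^{1/2}\tilde E+(V_\theta-V_\star)\bar\Omega^{1/2}(I-\tilde E).$$
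Thus $\|A\|\le4\kappa$ and $\|A\|_F\le6\kappa^2\sqrt D$. For $\lambda=1/(304\kappa^4)$, (2) yields
$$\mathbb E_r e^{\lambda\sum_i\ell_i(\theta)}\le e^{76\lambda\kappa^4D}=e^{D/4}.$$
Combine this with (1). ∎

**Proof of Lemma 3.2.** Let $S$ have length $j$. The number $D(S)$ is the squared Hilbert–Schmidt norm of the bilinear form $\frac12(\Sigma_\star-\Sigma_\theta)$ on $\mathbb R^j$, equipped with the inner product $\bar\Sigma$. Deleting input $i$ restricts this form to $\{a:a_i=0\}$. The isometry $a\mapsto\bar\Sigma^{1/2}a$ maps that hyperplane to $u_i^\perp$, where
$$u_i=\bar\Sigma^{-1/2}e_i\big/\sqrt{(\bar\Sigma^{-1})_{ii}}$$
is a unit vector. Therefore
$$\delta_i:=D(S)-D(S^{-i})=2\|Eu_i\|^2-(u_i^\top Eu_i)^2\in[0,2].$$
Since $(\bar\Sigma^{-1})_{ii}\ge1/\bar\Sigma_{ii}\ge1/\kappa$, we have $\sum_iu_iu_i^\top\preceq\kappa\bar\Sigma^{-1}\preceq\kappa I$. Consequently,
$$\sum_i\delta_i\le2\kappa D(S).$$

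Now fix the $N$ inputs and order them uniformly at random, which preserves their joint law. Let $S_j$ be the unordered collection of the first $j$. Given $S_j$, we obtain $S_{j-1}$ by deleting a uniform member. For $0\le\lambda\le1/4$ and $j>n$, the inequality $e^x\le1+2x$ on $[0,1]$ gives
$$\mathbb E[e^{-\lambda D_{j-1}}\mid S_j]\le e^{-\lambda D_j}\Big(1+\frac{4\kappa\lambda D_j}{j}\Big)\le e^{-\lambda(1-4\kappa/n)D_j}.$$
Start with $\lambda=1/4$ and iterate over $j=n+1,\dots,N$. Since $(1-4\kappa/n)^h\ge1/2$, we obtain $\mathbb E[e^{-D_n/4}\mid S_N]\le e^{-D_N/8}$. ∎

**Proof of Prop. 3.3.** Take $h,N$ as in Lemma 3.2, so that $h\ge n/(16\kappa)$. Write $X$ for the training inputs and $X'=(X_{n+1},\dots,X_N)$.

Consider the labels at $X'$, conditionally on the training labels. Let $d$ and $\Delta$ be the differences of their means and covariances under $\star$ and $\theta$. Let $H$ be their covariance under the averaged model, which has kernel $\bar k=\frac12(k_\star+k_\theta)$ and noise $\bar\sigma^2=\frac12(\sigma_\star^2+\sigma_\theta^2)$. Put
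$$W=\|H^{-1/2}d\|^2+\|H^{-1/2}\Delta H^{-1/2}\|_F^2 .$$

*Step 1: the evidence controls $W$.* On all $N$ inputs, factor $\bar\Sigma=GG^\top$, with $G$ block lower triangular and $G_{22}=H^{1/2}$. Apply $G^{-1}$ to the labels to obtain $z=(z_1,z_2)$. The block $z_1$ is an invertible function of the training labels. The two covariances of $z$ are $I\pm E$, where $\|E\|<1$, $\|E\|_F^2=D_N$ and $\|E_{11}\|_F^2=D_n$.

Given $z_1$, the block $z_2$ has mean $\pm E_{21}(I\pm E_{11})^{-1}z_1$ and covariance $I\pm E_{22}-E_{21}(I\pm E_{11})^{-1}E_{12}$. Setting $F=E_{21}(I-E_{11}^2)^{-1/2}$ and subtracting gives
$$H^{-1/2}d=2F(I-E_{11}^2)^{-1/2}z_1,\qquad H^{-1/2}\Delta H^{-1/2}=2E_{22}+2FE_{11}F^\top .$$
The upper-left block of $E^2\preceq I$ reads $E_{11}^2+E_{12}E_{21}\preceq I$, so $\|F\|\le1$. Hence
$$\|F\|_F^2=\|E_{21}\|_F^2+\|FE_{11}\|_F^2\le D_N,\qquad\|H^{-1/2}\Delta H^{-1/2}\|_F^2\le8D_N .$$

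Under the density $r$ on the training labels, $H^{-1/2}d\sim\mathcal N(0,4FF^\top)$. By (2), $\mathbb E_re^{W/128}\le e^{D_N/8}$. Now (1) and Lemma 3.2 give
$$\mathbb E\big[\sqrt{L_\theta}\,e^{W/128}\big]\le\mathbb E e^{D_N/8-D_n/4}\le1.\tag{4}$$

*Step 2: the norm of $H$.* For each $i\le h$, swap $X_i$ and $X_{n+i}$ independently with probability $1/2$. This preserves the law of the inputs. Condition on everything except the swaps, and attach to the inputs vectors in $\mathbb R^N$ with Gram matrix $\bar k$.

Let $P_i$ be the outer product of the vector in position $i$ with itself. The matrices $A_i=P_{n+i}-P_i$ are fixed up to independent fair signs, and $A_i^2\preceq2\kappa(P_{n+i}+P_i)$. Apply (3) with $\lambda=1/(2\kappa)$, followed by Markov's inequality. With probability at least $1-Ne^{-t}$,
$$\sum_{i>n}P_i\preceq3\sum_{i\le n}P_i+4\kappa tI .$$
The posterior covariance of the feature weights is $(I+\bar\sigma^{-2}\sum_{i\le n}P_i)^{-1}$. On this event, therefore,
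$$\|H\|\le\bar\sigma^2+\max(3\bar\sigma^2,4\kappa t)\le5\kappa t.$$

Define $\mathcal E_\theta=\{\mathbb P(\|H\|\le5\kappa t\mid X)\ge1/2\}$. By Markov's inequality, its complement has probability at most $2Ne^{-t}\le4ne^{-t}$.

Changing $X'_j$ leaves unchanged the submatrix of $H$ that omits index $j$. Since $H\succeq0$, its norm is at most the norm of that submatrix plus $H_{jj}\le\kappa$. Thus, on $\mathcal E_\theta$,
$$\mathbb P(\|H\|\le6\kappa t\mid X,\,X'_j=x)\ge1/2\qquad\text{for all }j,x.\tag{5}$$

*Step 3: $W$ controls the gap.* Let $g=(\Delta_{jj})_j$. Cauchy–Schwarz for the trace inner product gives
$$\|g\|^2=\operatorname{tr}(\Delta\operatorname{diag}g)\le\|H^{-1/2}\Delta H^{-1/2}\|_F\,\{g^\top(H\odot H)g\}^{1/2}.$$
By the Schur product theorem, $H\odot H\preceq\|H\|\,I\odot H\preceq\kappa\|H\|I$. It follows that
$$\sum_j(d_j^2+\Delta_{jj}^2)\le\kappa\|H\|\,W.$$
Given $(X,Y)$, the $j$th summand depends only on $X'_j$ and has mean $\mathcal G(\theta)$. By (5), on $\mathcal E_\theta$,
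$$\mathbb E[W\mid X,Y]\ge\frac{h\,\mathcal G(\theta)}{12\kappa^2t}\ge\frac{n\,\mathcal G(\theta)}{192\kappa^3t}.$$
Apply Jensen's inequality over $X'$ in (4). ∎

### B.2 Proofs for Sec. 4

**Proof of Thm. 4.1.** Take $t=\log(8nM/\delta)$. All events $\mathcal E_\theta$ hold together with probability at least $1-\delta/2$. By Markov's inequality and a union bound, with probability at least $1-\delta/2$, the variables inside the expectation in Prop. 3.3 are all at most $2M/\delta$. Taking logarithms proves the first claim.

If $\star\in\Theta$, then $p_{\hat\theta}\ge p_\star$. Set $\delta=e^{-u}$ and integrate the resulting tail bound over $u>0$. ∎

**Proof of Cor. 4.2.** Partition $[-1,1]^p$ into at most $(3\Lambda n^3)^p$ cubes of side at most $1/(\Lambda n^3)$. Choose one point of $\Theta$ in each cube that meets $\Theta$.

If $\theta'$ represents $\theta$, all covariance entries differ by at most $n^{-3}$. Both covariance matrices dominate $I$. Their inverses thus differ by at most $n^{-2}$ in norm, and their log-determinants by at most $1/n$. The Gaussian conditioning formulas give
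$$|\log p_\theta-\log p_{\theta'}|\le1+\|Y\|^2/n,$$
$$\|m_\theta-m_{\theta'}\|_\infty\le Cn^{-3/2}\|Y\|,\qquad\|v_\theta-v_{\theta'}\|_\infty\le C/n .$$
By (2) with $\lambda=1/(4\kappa n)$, we have $\|Y\|^2\le Cn\log(4/\delta)$ with probability at least $1-\delta/2$. Apply Thm. 4.1 to the representatives at level $\delta/2$, and use the triangle inequality for $\sqrt{\mathcal G}$. ∎

### B.3 Proofs for Sec. 5

**Proof of Thm. 5.1.** Let $c_0=1/40000$ and $K=20/c_0$. Let $s$ be a large integer with $(K+4)s\le n$, and put $q=Ks$.

*The family.* The input space is $\{0\}\cup B\cup R$, with $|B|=q$ and $|R|=4s$. Each point of $B\cup R$ has mass $1/n$, and $0$ has the remaining mass. The parameters are
$$\tau\in[0,1],\qquad\epsilon\in[-1,1]^B,\qquad a\in[0,1]^R\ \text{ with }\textstyle\sum_la_l=s.$$
Set $\sigma_\theta^2=1$ and $k_\theta(x,x')=\phi_\theta(x)\phi_\theta(x')$, where
$$\phi_\theta(0)=0,\qquad\phi_\theta(j)=\tau\epsilon_j/\sqrt q\quad(j\in B),\qquad\phi_\theta(l)=\tau a_l\quad(l\in R).$$
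The truth is $\tau=0$, so the labels are independent standard Gaussians and $m_\star=0$.

This family has $(K+4)s+1$ parameters and $\Lambda=4$. Its integer points number at most $3^{(K+5)s}$. The argument below applies both to the whole family and to its integer points. We may therefore take $s$ proportional to $p$ or to $\log M$.

*The criterion.* Put $\rho=\sum_i\phi_\theta(X_i)^2$ and $U=\sum_i\phi_\theta(X_i)Y_i$. Then
$$2\log L_\theta=\frac{U^2}{1+\rho}-\log(1+\rho),\qquad m_\theta=\frac{U}{1+\rho}\,\phi_\theta .$$
Let $Q(\theta)$ be $2\log L_\theta$ minus the same expression for the first $n_0$ observations. Maximizing the conditional evidence means maximizing $Q$. Since $\rho$ increases with the sample, $Q(\theta)\le U^2/(1+\rho)$.

*A likely event.* Consider four conditions:

1. At least $s$ points of $R$ are unobserved.
2. $\sum_{X_i\in R}Y_i^2\le5s$.
3. $\sum_{X_i\in B}|Y_i|\le q$.
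4. At least $q/100$ points of $B$ are observed exactly once, at an index $i>n_0$, with $|Y_i|\ge1$.

The four statistics have means at least $4s/3$, equal to $4s$, at most $0.8q$, and at least $0.011q$, respectively. Replacing $X_i$ by $0$ removes their dependence on the $i$th pair and changes each by at most $(1+Y_i^2)\mathbf 1\{X_i\ne0\}$. The Efron–Stein inequality bounds each variance by $6(K+4)s$. By Chebyshev's inequality, all four conditions hold with probability at least $1-C/s$. We work on this event.

*A candidate with high evidence.* Take $\tau=1$, and let $a$ indicate $s$ unobserved points. At the points in condition 4, let $\epsilon_j$ be the sign of the label. Set $\epsilon_j=0$ elsewhere. This feature vanishes on the first $n_0$ inputs, and it has $\rho\le1$ and $U\ge\sqrt q/100$. Hence
$$Q\ge q/20000-\log2\ge c_0q.$$

*Every maximizer predicts badly.* Any maximizer must have $U^2\ge c_0q(1+\rho)$. Conditions 2 and 3 give $|U|\le\tau\sqrt q+\sqrt{5s\rho}$. Since $10s=c_0q/2$,
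$$c_0q(1+\rho)\le2\tau^2q+c_0q\rho/2 ,$$
and so $\tau^2/(1+\rho)\ge c_0/4$. Also, $\sum_la_l^2\ge s/4$ by Cauchy–Schwarz. Therefore
$$\mathcal G_1(\theta)=\frac{U^2}{(1+\rho)^2}\int\phi_\theta^2\,d\mu\ \ge\ \frac{c_0q}{1+\rho}\cdot\frac{\tau^2s}{4n}\ \ge\ \frac{c_0^2K}{16}\cdot\frac{s^2}{n}.\qquad∎$$

**Proof of Prop. 5.2.** Let $x=(\xi,u)$ be uniform on $\{0,1\}^d\times[0,1]$, so that sampled inputs are almost surely distinct. Under prior 0, the function values at distinct inputs are independent fair signs. Under prior 1, the function is $f_w(x)=(-1)^{w\cdot\xi}$, with $w$ uniform among the $J=2^d-1$ nonzero binary vectors.

Let $\varphi_{\pm1}$ be the $\mathcal N(\pm1,1)$ densities and $g$ their average. After $j$ observations, the likelihood ratio is
$$L_j=\frac1J\sum_we^{\iota_j(w)},\qquad\iota_j(w)=\sum_{i\le j}\log\frac{\varphi_{f_w(X_i)}(Y_i)}{g(Y_i)} .$$
Under prior 1, let $w_*$ be the true vector and put $Z_j=e^{\iota_j(w_*)}/J$. Distinct nonzero parities are pairwise independent fair signs. Hence
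$$L_j\ge Z_j,\qquad\mathbb E_1[L_j\mid Z_j]\le1+Z_j.$$

The summands of $\iota_j(w_*)$ are i.i.d., with mean $\gamma>0$ and finite variance, neither depending on $d$. For large $d$, Chebyshev's inequality gives integers $n_-<n_+$, both equal to $\gamma^{-1}\log J+O(\sqrt d)$, such that each of $Z_{n_-}\le1$ and $Z_{n_+}\ge99$ has probability at least $0.99$. Using Jensen's inequality for the first bound,
$$\mathbb E_1(1+L_{n_-})^{-1}\ge0.33,\qquad\mathbb E_1(1+L_{n_+})^{-1}\le0.02 .$$

Now choose the prior by a fair coin. The posterior probability $\pi_j=L_j/(1+L_j)$ is a martingale, and $\mathbb E\,\pi_j(1-\pi_j)=\frac12\mathbb E_1(1+L_j)^{-1}$. Thus some $n\in[n_-,n_+)$ satisfies $\mathbb E(\pi_{n+1}-\pi_n)^2\ge c/\sqrt n$.

Let $m_0,m_1$ be the two predictive means at $X_{n+1}$. The predictive densities differ by $\frac12(m_1-m_0)(\varphi_1-\varphi_{-1})$, and both dominate $\min(\varphi_1,\varphi_{-1})$. Since $\int(\varphi_1-\varphi_{-1})^2/\min(\varphi_1,\varphi_{-1})<\infty$, Bayes' formula gives
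$$\mathbb E(\pi_{n+1}-\pi_n)^2\le C\,\mathbb E\big[\pi_n(1-\pi_n)(m_1-m_0)^2\big].$$
The expectation on the right is the smallest possible average of $\mathbb E\,\mathcal G_1$ over the two priors. Letting $d$ grow gives infinitely many such $n$. ∎

### B.4 Proofs for Sec. 6

**Proof of Thm. 6.1.** Work with $n+1$ observations, and let $Y$ denote all their labels. Let $e_i$ be the squared distance from $(m_{\star,i},v_{\star,i})$ to the rule's prediction at $X_i$ when trained without observation $i$. By exchangeability,
$$\mathbb E\,\mathcal G=\frac1{n+1}\sum_i\mathbb Ee_i .$$

*Full-sample weights.* Define a probability vector on $\Theta$ by $w_\theta\propto p_\theta(Y)^{1/b^2}$, and put $s_i=\sum_\theta w_\theta\ell_i(\theta)$. By Lemma 3.1 and Jensen's inequality, the variable
$$\zeta=\log\sum_\theta\sqrt{L_\theta}\,e^{c\sum_i\ell_i(\theta)}$$
has $\mathbb E\zeta\le\log M$. Every $\theta$ satisfies $c\sum_i\ell_i(\theta)\le\zeta+\frac12\log(p_\star/p_\theta)$.

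Write $p_{\max}=\max_\theta p_\theta(Y)$. Since $w_\theta\le(p_\theta/p_{\max})^{1/b^2}$,
$$\sum_\theta w_\theta\log\frac{p_{\max}}{p_\theta}\le b^2\sum_\theta w_\theta\log\frac1{w_\theta}\le b^2\log M .$$
Also, $\mathbb E\log(p_\star/p_{\max})\le\min_\theta\mathrm{KL}_\theta$. Together these give
$$\sum_i\mathbb Es_i\le C\big(b^2\log M+\min_\theta\mathrm{KL}_\theta\big).\tag{6}$$

*Removing one label.* Suppose that $|m_{\star,i}|\le b/2$ and $|Y_i-m_{\star,i}|\le1$. Let $\mathcal A=\{\theta:|m_{\theta,i}|\le b\}$. For $\theta\in\mathcal A$ we have $|Y_i-m_{\theta,i}|\le5b/2$, and hence
$$c\le p_\theta(Y_i\mid Y_{-i})^{1/b^2}\le1.$$
By the chain rule, the rule trained without observation $i$ gives $\theta\in\mathcal A$ weight at most $w_\theta/(c\,w(\mathcal A))$.

If $w(\mathcal A)\ge1/2$, convexity yields $e_i\le Cs_i$. Otherwise $s_i\ge b^2/8$, while $e_i\le(3b/2)^2+\kappa^2$, so again $e_i\le Cs_i$.

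Neither $e_i$ nor $m_{\star,i}$ depends on $Y_i$. Given the inputs and $Y_{-i}$, the event $|Y_i-m_{\star,i}|\le1$ has probability at least $c$. Therefore
$$\mathbb E\big[e_i\mathbf 1\{|m_{\star,i}|\le b/2\}\big]\le C\,\mathbb Es_i .$$

When $|m_{\star,i}|>b/2$, we have $e_i\le9m_{\star,i}^2+\kappa^2$. Given the inputs, $m_{\star,i}$ is centered Gaussian with variance at most $\kappa$. This case thus contributes at most $Ce^{-cb^2}$. Average over $i$ and apply (6). ∎

**Proof of Prop. 6.2.** Let $s=\min(\lfloor\log_2M\rfloor,n)$. Give each of the points $1,\dots,s$ mass $1/(2n)$, and give $0$ the rest. For $\epsilon\in\{\pm1\}^s$, use unit noise and the kernel $\phi_\epsilon(x)\phi_\epsilon(x')$, where $\phi_\epsilon(0)=1$ and $\phi_\epsilon(l)=\epsilon_l$.

The posterior mean at $l$ is $\epsilon_l\alpha$, with $\alpha=\sum_i\phi_\epsilon(X_i)Y_i/(n+1)$. Under model $\epsilon$, $\mathbb E[\alpha^2\mid X]=n/(n+1)\ge1/2$.

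The point $l$ is unobserved with probability at least $1/2$. On that event, flipping $\epsilon_l$ changes neither $\alpha$ nor the conditional law of the labels. The squared error of any prediction at $l$, averaged over this flip, is then at least $\alpha^2$. Averaging over $\epsilon$ and summing over $l$ gives
$$\mathbb E\,\mathcal G_1\ge s\cdot\frac1{2n}\cdot\frac14=\frac{s}{8n}.\qquad∎$$
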